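# How Many Vectors Must a Worker Exchange? Nearly Instance-Optimal Deterministic Lazy Communication with Many Workers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lazy methods let a worker skip messages, and their savings are usually expressed through one smoothness constant per worker. This paper asks how much can be saved for *given* local functions. A hub and $n$ workers minimize an average of convex functions over a convex set of radius $R$. Each party uses its own coordinates. Only exchanged vectors are charged, while scalars and local computation are free.

To every convex function $f$ we attach a modulus $\omega(f,T)$, defined by short random walks. We give a deterministic lazy method with error at most $\frac1n\sum_i\omega(f_i,T_i)+\varepsilon$, in which worker $i$ exchanges $T_i$ vectors up to logarithmic factors.

Conversely, fix any $G$-Lipschitz convex functions, known up to rigid motions. No deterministic protocol, even one designed for them, has a better worst-case error, up to polylogarithmic factors in the budgets and an additive $4GR/\sqrt n$. For every $n$, the additive term can be removed for quadratics. For Lipschitz functions it can be made arbitrarily small at the price of a power $3/2$ in the budgets.

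## I. Introduction

Suppose that $n$ workers are linked to a hub and that worker $i$ holds a convex function $F_i$. Their task is

$$\mathop{\rm minimize}_{\theta\in\mathcal X}\ F(\theta):=\frac1n\sum_{i=1}^nF_i(\theta),\tag{1}$$

where $\mathcal X$ is convex and lies in a ball of radius $R$. When the dimension is large, the natural cost is the number of vectors exchanged.

The optimal cost is understood for classes such as smooth or Lipschitz functions. Liu, Sun, and Yin [1] point out that optimality over a class leaves savings available on most of its members. Their method DLAG, following LAG [2], obtains such savings by letting a worker stay silent while its last message remains useful.

This suggests three questions. Which property of a worker's function determines how often it must communicate? Can all workers reach their own limits at once? Can one rule compete with a protocol designed for the functions at hand?

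A competitor that knows the whole instance needs no messages. We therefore tell it the *shape* of every local function and withhold only how the shapes are oriented relative to each other. Against deterministic competitors of this kind, we answer the three questions for all $G$-Lipschitz convex shapes at accuracies $\varepsilon\ge GR/\sqrt n$. This threshold has the order of the sampling error when the workers are drawn from a population.

### A. Prior art

*1) Related work.* Optimal communication over smooth and Lipschitz classes is studied in [3]–[6]. Recent refinements treat nonuniform conditioning [7] and limited bandwidth [8]. Their lower bounds construct hard local functions, whereas ours must work with prescribed ones.

Our cost model is the matrix–vector model of [9], [10]. Faster rates are known for several special geometries with a single unknown operator or function. These include decaying Hessian spectra [11], matrix games [12], and nondual $\ell_p/\ell_q$ problems [13]. Function-specific moduli appear in stochastic optimization [14].

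*2) Other efforts to save communication.* LAG and DLAG combine a threshold test with a maximal delay. Their guarantees see a worker through a primal or dual smoothness constant. Random sampling of workers also reduces message counts, and it provably beats deterministic sampling [15]. Our lower bounds do not cover randomized protocols or coordinatewise compression.

Several of our tools come from elsewhere. The outer loop is a level method [16]. The worker's strategy uses the Burkholder-function technique of online learning [17], [18]. The adversary combines the chain of [9] with the staging argument of [15]. Lemma 4 separates large jumps in the spirit of Davis [19], and Appendix G borrows the walk of Lovett and Meka [20].

### B. Our contributions

All results concern the vector-counting model of Section II.

1. We propose the Lazy Subspace Level method (LSL). For arbitrary convex functions and budgets $T_i$, its error is at most $\frac1n\sum_i\omega(f_i,T_i)+\varepsilon$, with logarithmic overhead in the budgets. Each worker can therefore choose its budget from its own function alone (Table I).
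2. For **every** tuple of $G$-Lipschitz convex shapes, the same expression is a lower bound for deterministic protocols, up to polylogarithmic factors in the budgets and an additive $4GR/\sqrt n$. The protocol may use any adaptive schedule or trigger.
3. For every $n\ge1$, LSL is optimal among deterministic protocols up to logarithms on quadratics. On Lipschitz shapes it is optimal up to logarithms and a power $3/2$.

We know of no earlier matching bounds for arbitrary prescribed convex functions.

| Function of worker $i$ | Usual class bound | LSL |
|---|---|---|
| $G$-Lipschitz | $GR/\varepsilon$ | $GR/\varepsilon$ |
| Hessian $\preceq A$ | $R\sqrt{\lambda_1(A)/\varepsilon}$ | $\min\{T:\lambda_{T+1}(A)R^2\le\varepsilon T^2\}$ |
| Average of maxima of $p$ affine $G$-Lipschitz functions | $GR/\varepsilon$ | $(GR\ln(2p)/\varepsilon)^{2/3}$ |
| Convex function of $r$ linear forms | depends on regularity | $r$ |
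| Any convex $f$ | none | $\min\{T:\omega(f,T)\le\varepsilon\}$ |

**Table I.** Vectors exchanged by worker $i$ for accuracy $O(\varepsilon)$, without logarithmic factors. Here $T$ ranges over powers of two. Different workers may belong to different rows.

## II. Notation and assumptions

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_*$ for the nuclear norm. The projector onto a subspace $S$ is $P_S$. The eigenvalues $\lambda_k(A)$ are in decreasing order and equal zero when $k$ exceeds the dimension. All martingales take finitely many values.

**Assumption 1.** The *shapes* $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$ are convex. A *placement* consists of:

- a dimension $D\ge d$;
- a compact convex set $\mathcal X\subset\mathbb R^D$ that contains $0$ and lies in the ball of radius $R$ around $0$;
- shifts $c_i\in\mathbb R^D$ and orthogonal $D\times D$ matrices $U_i$.

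With $\Pi$ the projector onto the first $d$ coordinates, the local functions in (1) are
$$F_i(\theta)=f_i\big(\Pi(c_i+U_i\theta)\big).$$

Thus $U_i$ converts the hub's coordinates into those of worker $i$. We write $F^\star=\min_{\mathcal X}F$.

**Definition 1.** A *protocol* is a deterministic algorithm that knows everything except the $U_i$ and outputs $\hat\theta\in\mathcal X$. A message to worker $i$ (a *download*) evaluates $v\mapsto U_iv$. A message from it (an *upload*) evaluates $w\mapsto U_i^{\top}w$.

Let $\mathrm{Err}(T_1,\dots,T_n)$ be the infimum, over protocols that exchange at most $T_i$ messages with each worker $i$, of the supremum of $F(\hat\theta)-F^\star$ over placements.

The model covers deterministic methods built from gradients, dual gradients, proximal maps, exact local solves, linear combinations, and tests on inner products. It also gives them unlimited scalar communication.

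**Definition 2.** A *$(T,\sigma)$-walk* is a martingale difference sequence $u_1,\dots,u_T\in\mathbb R^d$ such that the matrix $[u_1,\dots,u_T]$ always has operator norm at most $\sigma$. Define

$$V(f;T,\sigma)=\sup_{x}\ \inf_{\dim S\le T}\ \sup_{\text{walks}\perp S}\ \mathbb E f\Big(x+\sum_{t}u_t\Big)-f(x),$$

$$\omega(f,T)=V\big(f;T,R/T^{3/2}\big).\tag{2}$$

Mutually orthogonal steps of length $\sigma$ satisfy the norm condition. So $\omega$ measures how far a fair walk can raise $f$ when it keeps changing direction and $T$ directions are forbidden.

**Proposition 1.** For $\alpha\in[0,1]$ and integers $K\ge1$,
$$V(f;T,\alpha\sigma)\le\alpha V(f;T,\sigma),\qquad V(f;KT,\sigma)\le V(f;T,K\sigma).$$
Hence $\omega(f,KT)\le\omega(f,T)/\sqrt K$.

*Proof.* The first bound is convexity. For the second, cut the walk into $K$ blocks of length $T$. Its endpoint is the average of the points $x+K\sum_{t\in\text{block}}u_t$. Given the past, each scaled block is a $(T,K\sigma)$-walk. ∎

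## III. Proposed algorithm

We describe LSL in the hub's coordinates. Let $S_i$ be the span of all vectors exchanged with worker $i$ so far.

**Enforcing Consensus Only Along Exchanged Vectors.** Worker $i$ has a parameter $K_i$. Workers with $K_i=k$ form the group $\mathcal G_k$, and there are $J$ nonempty groups. Write $w_0=\theta$. Given a level $\ell$, LSL solves

$$\begin{aligned}\Gamma=\min_{\theta\in\mathcal X,\,w_1,\dots,w_n}\ &\sum_k\ \max_{j\in\mathcal G_k\cup\{0\}}\|w_j\|^2\\ \text{subject to}\quad&\frac1n\sum_iF_i(w_i)\le\ell,\qquad\theta-w_i\perp S_i\ \text{ for all }i.\end{aligned}\tag{3}$$

In the variables $\theta$ and $U_iw_i$, this program uses $U_i$ only on $S_i$, so it needs no messages. If $\ell\ge F^\star$, a minimizer of (1) is feasible and $\Gamma\le JR^2$.

At a solution, the optimality condition gives a probability vector $\pi_k$ on each $\mathcal G_k\cup\{0\}$, supported on the indices attaining the maximum, such that

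$$\sum_k\sum_j\pi_{k,j}\langle w_j,w_j'-w_j\rangle\ge0\quad\text{for all feasible }w'.\tag{4}$$

**Skipping Synchronizations.** When group $k$ *synchronizes*, its members upload their points $w_i$ and download $m_k=\sum_j\pi_{k,j}w_j$. The group stores the current value of $\Gamma$ as $\Gamma_k$. It does not synchronize again while the following holds.

$$\textbf{Lazy condition of group }k:\qquad\Gamma-\Gamma_k\le JR^2/k.\tag{5}$$

**Choosing What to Send.** Each worker also uploads directions that keep the remaining disagreement from raising its function.

**Lemma 1 (Worker's strategy).** Fix $f,x,T,\sigma$ and $\eta>0$. There are a subspace $S$ with $\dim S\le T$ and rules $z_t=z_t(u_1,\dots,u_{t-1})$ with the following property. Every sequence with $\|[u_1,\dots,u_T]\|\le\sigma$, $u_t\perp S$, and $u_t\perp z_t$ satisfies
$$f\Big(x+\sum_tu_t\Big)\le f(x)+V(f;T,\sigma)+\eta.$$

*Proof.* See Appendix A. ∎

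**Algorithm 1: Lazy Subspace Level method (LSL)**

*Input:* powers of two $T_1,\dots,T_n$ with $J$ distinct values, and $\varepsilon>0$.

*Setup.* Let $\hat J$ be the power of two in $[16J,32J)$. Put
$$K_i=\hat JT_i,\qquad K=\max_iK_i,\qquad\sigma_i=2R\sqrt J/K_i^{3/2}.$$
Worker $i$ divides $\{1,\dots,K\}$ into $K_i$ equal consecutive blocks. Set
$$\theta^0=0,\qquad\underline F=\frac1n\sum_i\min_{\|w\|\le R}F_i(w),\qquad\Delta_0=F(0)-\underline F.$$
These values do not depend on the $U_i$.

*Repeat the following phase $P=\lceil\log_{4/3}(2+2\Delta_0/\varepsilon)\rceil$ times.*

1. Set $\ell=(F(\theta^0)+\underline F)/2$ and all $\Gamma_k=-\infty$.
2. Worker $i$ applies Lemma 1 at $x=\Pi(c_i+U_i\theta^0)$ with parameters $(K_i,\sigma_i,\varepsilon/4)$. It uploads a basis of the resulting subspace.
3. For $t=1,\dots,K$:
   - (a) A worker whose block $s$ starts at $t$ uploads its vector $z_s$ from Lemma 1.
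   - (b) Solve (3). If it is infeasible or $\Gamma>JR^2$, set $\underline F=\ell$ and end the phase.
   - (c) If some groups violate (5), synchronize them and return to (b). Otherwise record the solution as $(\theta^t,w^t)$.
   - (d) If block $s$ of worker $i$ ends at $t$, the hub and the worker exchange their block sums of $\theta^r$ and $w_i^r$. Put $u_{i,s}=\frac1K\sum_{r\in\text{block}}(\theta^r-w_i^r)$. The worker feeds $\Pi U_iu_{i,s}$ to its strategy.
4. Replace $\theta^0$ by $\frac12\theta^0+\frac1{2K}\sum_{t=1}^K\theta^t$ and send it to every worker.

*Output:* $\theta^0$.

**Remark 1.** The parties interact in (3) only through inner products with exchanged vectors, norms, and function values. The number of these quantities does not depend on the dimension. We do not bound the scalar traffic or the computation needed for (3) and Lemma 1.

## IV. Main theory

The upper bound rests on the following fact. One scalar controls the disagreement of *every* worker, with no factor of $n$.

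**Lemma 2 (Uniform disagreement).** Suppose group $k$ has synchronized in the current phase. Then every later solution of (3) in that phase satisfies
$$\|\theta-w_i\|\le2\sqrt{\Gamma-\Gamma_k}\qquad(i\in\mathcal G_k).$$

*Proof.* See Appendix B. ∎

**Theorem 1 (Communication complexity of LSL).** Take Assumption 1, and let the $T_i$ be powers of two with $J$ distinct values. For every placement, LSL returns $\hat\theta\in\mathcal X$ with

$$F(\hat\theta)-F^\star\le\frac1n\sum_{i=1}^n\omega(f_i,T_i)+\varepsilon.$$

Worker $i$ exchanges at most $224\,JT_i\lceil\log_{4/3}(2+2\Delta_0/\varepsilon)\rceil$ vectors. For $G$-Lipschitz shapes, $\Delta_0\le GR$.

*Proof.* See Appendix C. ∎

**Theorem 2 (Lower bound for prescribed shapes).** There is an absolute constant $C$ with the following property. Take Assumption 1, let the $T_i$ be powers of two with $J$ distinct values, and let $\Lambda$ be a power of two.

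(a) If the shapes are $G$-Lipschitz and $\Lambda\ge CJ^2\log_2^4(2n)$, then
$$\mathrm{Err}(T_1,\dots,T_n)\ge\frac1n\sum_i\omega(f_i,\Lambda T_i)-\frac{4GR}{\sqrt n}.$$

(b) If the shapes are quadratic and $\Lambda\ge CJ$, then
$$\mathrm{Err}(T_1,\dots,T_n)\ge\frac1n\sum_i\omega(f_i,\Lambda T_i).$$

(c) Let the shapes be $G$-Lipschitz, $0<\varepsilon\le GR$, and $\Lambda\ge CJ^2\log_2(2GR/\varepsilon)$. Let $\hat T_i$ be $T_i^{3/2}$ rounded up to a power of two. Then
$$\mathrm{Err}(T_1,\dots,T_n)\ge\frac1n\sum_i\omega(f_i,\Lambda\hat T_i)-\varepsilon.$$

The hard placements have $D=O(d+\sum_iT_i)$, and $\mathcal X$ is a ball in a subspace.

*Proof.* See Appendices D–H. ∎

**Corollary 1 (Instance optimality).** Fix the shapes. Suppose that some deterministic protocol reaches error $\varepsilon$ on all placements with budgets $T_i\ge1$. Then LSL, with suitable inputs, also reaches error $\varepsilon$. Simultaneously for all $i$, worker $i$ exchanges:

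- $\tilde O(T_i)$ vectors, if the shapes are $G$-Lipschitz and $\varepsilon\ge GR/\sqrt n$;
- $\tilde O(T_i)$ vectors, if the shapes are quadratic;
- $\tilde O(T_i^{3/2})$ vectors, if the shapes are $G$-Lipschitz and $\varepsilon\le GR$.

Here $\tilde O$ hides powers of the logarithms of $n$, $\max_jT_j$, and $GR/\varepsilon$. For quadratics, the last of these is replaced by $\Delta_0/\varepsilon$.

*Proof.* Round the budgets up to powers of two. By Theorem 2, the average modulus at the enlarged budgets is at most $5\varepsilon$. Multiplying them by $128$ reduces it to at most $\varepsilon/2$, by Proposition 1. Apply Theorem 1 with $\varepsilon/2$. ∎

**Remark 2.** A message between two workers can be simulated by one upload and one download. So Theorem 2 holds on every network, with $T_i$ counting the vectors that worker $i$ sends or receives. On a connected network, LSL can relay its messages along shortest paths. In the first two cases of Corollary 1, its total cost is then within $\tilde O(\text{diameter})$ times $\sum_iT_i$.

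## V. Examples

**Proposition 2.** Let $f$ and $g$ be convex.

1. If $f$ is $G$-Lipschitz, then $\omega(f,T)\le GR/T$.
2. If $f(x+u)\le f(x)+\langle\nabla f(x),u\rangle+\frac12u^\top Au$ for all $x,u$, then $\omega(f,T)\le\lambda_{T+1}(A)R^2/(2T^2)$.
3. If $f$ depends on at most $T$ linear forms, then $\omega(f,T)=0$.
4. If $f$ is an average of maxima of $p$ affine $G$-Lipschitz functions, then $\omega(f,T)\le2GR\ln(2p)/T^{3/2}$.
5. $\omega(f+g,2T)\le\omega(f,T)+\omega(g,T)$.

*Proof.* The sum of a walk in (2) has mean zero and norm at most $R/T$. This gives part 1. It gives parts 2 and 3 when $S$ is spanned by the top eigenvectors or by the linear forms.

For part 4, let $h$ be one of the slopes and put $\xi_t=\langle h,u_t\rangle/(2\sigma G)$. Then $\sum_t\xi_t^2\le1/4$. Since $e^{\xi-\xi^2}\le1+\xi$ for $\xi\ge-1/2$, we get $\mathbb Ee^{\sum_t\xi_t}\le e^{1/4}$. The expected maximum of $p$ such sums is therefore at most $\ln p+1/4$.

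For part 5, add the two subspaces and split the walk into two blocks as in Proposition 1. ∎

Part 4 covers hinge and absolute losses, with any number of samples.

For the strongly convex setting of [1], suppose that $F$ is $\mu$-strongly convex and that part 2 holds with matrices $A_i$. Choose budgets with
$$\frac1n\sum_i\frac{\lambda_{T_i+1}(A_i)}{T_i^2}\le\frac\mu8.$$
One run of LSL with $\varepsilon=\mu R^2/16$ then ends within $R/2$ of the minimizer, so restarting gives linear convergence. Worker $i$ needs a budget above $T$ only if $A_i$ has more than $T$ eigenvalues larger than $\mu T^2/8$.

## VI. Conclusions and future work

For Lipschitz convex shapes and accuracy above $GR/\sqrt n$, the best deterministic error is an average of one-worker moduli, up to logarithms in the budgets. One lazy rule attains it.

Three questions remain open. Is the power $3/2$ for few workers necessary? What replaces $\omega$ for randomized protocols? Can the bounds be attained with efficient local computation and few scalars per message?

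## Appendix

### A. Proof of Lemma 1

Choose $S$ within $\eta$ of the infimum in Definition 2. Call a prefix $\mathbf u=(u_1,\dots,u_t)$ *admissible* if it is orthogonal to $S$ and has operator norm at most $\sigma$. Let $\Psi_t(\mathbf u)$ be the supremum of $\mathbb Ef(x+\sum_su_s)$ over admissible martingale continuations. These functions are bounded, and $\Psi_0\le f(x)+V+\eta$.

Fix a prefix $\mathbf u$ of length $t-1$. The admissible next steps form a symmetric convex set, so $0$ lies in its relative interior. Every finitely supported mean-zero law on this set satisfies $\mathbb E\Psi_t(\mathbf u,u)\le\Psi_{t-1}(\mathbf u)$.

Hence the concave envelope of $\Psi_t(\mathbf u,\cdot)$ is at most $\Psi_{t-1}(\mathbf u)$ at $0$. Let $z_t$ be a supergradient of the envelope there. Then
$$\Psi_t(\mathbf u,u)\le\Psi_{t-1}(\mathbf u)+\langle z_t,u\rangle.$$
If $u_t\perp z_t$ for all $t$, this gives $f(x+\sum_tu_t)=\Psi_T\le\Psi_0$. ∎

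### B. Proof of Lemma 2

Let $w$ be the solution at the last synchronization of group $k$, with weights $\pi$. Let $w'$ be the later solution. For each group $g$, let $\tau_g$ and $\tau_g'$ be the corresponding maxima in (3), and put
$$\beta_g=\tau_g'-2\sum_l\pi_{g,l}\langle w_l',w_l\rangle+\tau_g.$$

We have $\tau_g=\sum_l\pi_{g,l}\|w_l\|^2$ and $\tau_g'\ge\sum_l\pi_{g,l}\|w_l'\|^2$, so $\beta_g\ge0$. The feasible sets shrink during a phase, so (4) applies to $w'$. It gives $\sum_g\beta_g\le\Gamma-\Gamma_k$.

For $j\in\mathcal G_k$, both $m_k$ and $w_j$ lie in $S_j$. Therefore, for every $j\in\mathcal G_k\cup\{0\}$,
$$\langle w_j',m_k\rangle=\langle\theta',m_k\rangle=\sum_l\pi_{k,l}\langle\theta',w_l\rangle=\sum_l\pi_{k,l}\langle w_l',w_l\rangle.$$
Since $\|m_k\|^2\le\tau_k$, it follows that $\|w_j'-m_k\|^2\le\beta_k\le\Gamma-\Gamma_k$. Apply this to $j=0$ and $j=i$. ∎

### C. Proof of Theorem 1

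*Messages.* At every synchronization, $\Gamma\in[0,JR^2]$. Between two synchronizations of group $k$ it grows by more than $JR^2/k$. So the group synchronizes at most $k$ times per phase.

In one phase, worker $i$ uses at most $K_i$ messages in step 2, $2K_i$ for synchronizations, $3K_i$ for blocks, and one in step 4. The total is at most $7K_i\le224JT_i$.

*Error.* The bound $\underline F\le F^\star$ is preserved, because step 3(b) ends a phase only if $\ell<F^\star$. Such a phase halves the gap $\Delta=F(\theta^0)-\underline F$.

Consider a phase that reaches step 4. By Lemma 2 and (5),
$$\|\theta^t-w_i^t\|\le2R\sqrt{J/K_i},\qquad\text{so}\qquad\|u_{i,s}\|\le\sigma_i.$$
Moreover, $u_{i,s}$ is orthogonal to everything exchanged with worker $i$ by the start of block $s$. This includes its initial subspace, its vector $z_s$, and all earlier $u_{i,r}$. Hence the vectors $\Pi U_iu_{i,s}$ satisfy the hypotheses of Lemma 1. By Proposition 1 and $\hat J\ge16J$,
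$$V(f_i;K_i,\sigma_i)\le V\big(f_i;T_i,2R\sqrt{J/\hat J}\,/T_i^{3/2}\big)\le\tfrac12\omega(f_i,T_i).$$

For every $i$, the new point equals
$$\theta^+=\frac12\cdot\frac1K\sum_tw_i^t+\frac12\Big(\theta^0+\sum_su_{i,s}\Big).$$
Write $\bar\omega=\frac1n\sum_i\omega(f_i,T_i)$. Convexity, the level constraint, and Lemma 1 give
$$F(\theta^+)\le\tfrac12\ell+\tfrac12\big(F(\theta^0)+\tfrac12\bar\omega+\tfrac14\varepsilon\big).$$

In both cases $\Delta^+\le\frac34\Delta+\frac14\bar\omega+\frac18\varepsilon$. After $P$ phases,
$$\Delta\le(3/4)^P\Delta_0+\bar\omega+\varepsilon/2\le\bar\omega+\varepsilon.\qquad∎$$

### D. The adversary

For a shape $f$ and a base point $x$, put $\phi(y)=f(x)+f^*(y)-\langle x,y\rangle$, where $f^*$ is the conjugate. This function is convex and nonnegative, and it vanishes on $\partial f(x)$. Also

$$f(x+u)-f(x)\ge\langle y,u\rangle-\phi(y),\tag{6}$$

with equality for $y\in\partial f(x+u)$.

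Fix a budget $T$ and a *strength* $v>0$, and put $a=112\sqrt T\,v/R$. A *source* for $f$ has a base point and serves at most $3T$ requests. A request is a subspace $S\subset\mathbb R^d$ of dimension at most $4T$ that contains all earlier requests and answer vectors. The source either answers with a unit vector $e\perp S$ and a number $s\ge a$, or declares itself exhausted. After the last request it outputs a vector $y$. We use two kinds.

- An *exact* source is deterministic and never exhausted. It has $\phi(y)\le v$, and $\langle e,y\rangle=s$ for every answer.
- A *random* source advances a martingale $Z$ that ends at $y$, with $\|y\|\le G$. Every answer has $s=\langle e,Z\rangle$ for the current $Z$. Against any requester that cannot see future draws, $\mathbb E\phi(y)\le v$ and exhaustion has probability at most $1/16$.

**Lemma 3.** Let the workers in a set $I$ have budget $T$ and sources of strengths $v_i$. If all sources are exact, then $\mathrm{Err}\ge\frac1n\sum_Iv_i$. If all are random, then $\mathrm{Err}\ge\frac1n\sum_Iv_i-3GR/\sqrt n$.

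*Proof.* Let $D$ be a sufficiently large even multiple of $d+\sum_iT_i$. Let $\mathcal Y$ be a subspace of dimension $D/2$, and let $\mathcal X$ be its ball of radius $R$. Call $a_i$ the *weight* of worker $i\in I$, and put $\bar a=\sum_Ia_i$ and $\rho=R/\sqrt{3T}$.

We build each $U_i$ by pairing orthonormal hub vectors with orthonormal worker vectors. Let $\mathcal W_i$ be the span of the worker vectors paired so far. A *null* vector is a unit worker vector orthogonal to $\mathbb R^d$ and $\mathcal W_i$. A *fresh* vector is a unit hub vector orthogonal to all hub vectors that have appeared, including a pending download or the output.

*Replies.* If a download is outside the paired span, pair its normalized residual with a null vector. If an upload is outside $\mathcal W_i$, pair its normalized residual with a fresh vector in $\mathcal Y^\perp$. Then reply by linearity.

*Links.* Start with orthonormal $p_0,p_0'\in\mathcal Y^\perp$. To create link $t$, choose fresh $p_t\in\mathcal Y$ and $p_t'\in\mathcal Y^\perp$, and put
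$$q_t=\tfrac12(p_{t-1}-p_t+p_{t-1}'+p_t').$$
The vectors $q_t$ are orthonormal.

Each *untouched* worker $i\in I$, as defined below, submits the request $\Pi\mathcal W_i$. Let $a'$ be the total weight of those that obtain an answer $(e_i,s_i)$, and let $\gamma=\min\{1,\bar a/(4a')\}$. For each of them, complete $(\gamma a_i/s_i)e_i$ to a unit vector $e_{i,t}$ by adding a multiple of a null vector. Pair $q_t$ with $e_{i,t}$. For all other workers put $e_{i,t}=0$.

*Timing.* Create link 1 before the protocol starts, with all workers untouched. Set $c_i=x_i+\frac\rho2e_{i,1}$ for $i\in I$, where $x_i$ is the base point, and $c_i=0$ otherwise.

A message marks its worker as touched, with one exception. If it would raise the touched weight above $\bar a/2$, first create the next link, then reply, and then mark all workers untouched. After the output, create one last link, numbered $N$.

The pairings are consistent. For a worker untouched at link $t$, the paired hub span is generated by earlier links and by vectors orthogonal to $p_{t-1},p_{t-1}',p_t,p_t'$. It is therefore orthogonal to $q_t$. Also $e_{i,t}\perp\mathcal W_i$.

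Each intermediate link consumes messages of total weight above $\bar a/2$, so $N\le2T+1\le3T$. Thus $\dim\mathcal W_i\le4T$, and all requests are legal.

*The error.* Let $\theta^\circ=\rho\sum_{t=1}^Np_t\in\mathcal X$. Process $\hat\theta$ and $\theta^\circ$ as extra downloads to every worker, and extend each $U_i$ to an orthogonal matrix. For either of these points $\theta$,
$$\Pi(c_i+U_i\theta)=x_i+\sum_t\delta_t\,\Pi e_{i,t},\qquad\delta_t=\tfrac12(\theta_{t-1}-\theta_t),$$
where $\theta_0=\rho$ and $\theta_t=\langle p_t,\theta\rangle$. Workers outside $I$ have the same value at both points.

At $\theta^\circ$, all $\delta_t$ vanish. At $\hat\theta$ we have $\theta_N=0$, so $\sum_t\delta_t=\rho/2$ and $\sum_t\delta_t^2\le2R^2$. Put $h_t=\sum_i\langle e_{i,t},y_i\rangle$. By (6),

$$n\big(F(\hat\theta)-F^\star\big)\ge\frac{\bar a\rho}8-\sqrt2R\Big(\sum_{t\le N}(h_t-\bar a/4)^2\Big)^{1/2}-\sum_I\phi_i(y_i).\tag{7}$$

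The first term is at least $8\sum_Iv_i$. The untouched weight at every link is at least $\bar a/2$. For exact sources this gives $h_t=\bar a/4$, and the claim follows.

For random sources, use independent draws. Let $Z_{i,t}$ be the state of source $i$ just after link $t$ is created. Put $\xi_t=\sum_i\langle e_{i,t},y_i-Z_{i,t}\rangle$, with $\xi_t=0$ for $t>N$.

Only one source moves at each draw. Hence, given the history at link $t$, the summands of $\xi_t$ are centered and uncorrelated. The nonzero $e_{i,t}$ of one worker are orthonormal, so
$$\mathbb E\sum_t\xi_t^2\le\sum_i\mathbb E\sum_t\langle e_{i,t},y_i\rangle^2\le nG^2.$$

By Markov's inequality, each of the following fails with probability at most $1/4$:

- $\sum_t\xi_t^2\le4nG^2$;
- $\sum_I\phi_i(y_i)\le4\sum_Iv_i$;
- the exhausted weight is at most $\bar a/4$.

Fix an outcome on which all three hold. Then $a'\ge\bar a/4$ at every link, so $h_t-\bar a/4=\xi_t$. Substituting in (7) proves the claim. ∎

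### E. The cost of tracking a martingale

Let $\zeta_0=0,\zeta_1,\dots,\zeta_m$ be a martingale with $\|\zeta_s\|\le b_0$. Let $\mathbf D$ be the matrix of its increments $d_s=\zeta_s-\zeta_{s-1}$.

Define $\chi(S,b)$ as the least value of $\mathbb E[\dim E_m-\dim S]$ over adapted subspaces $S=E_0\subset\dots\subset E_m$ such that $\mathrm{dist}(\zeta_s,E_s)\le b$ for all $s$.

**Lemma 4.** For $b_j=2^{-j}b_0$ and every integer $H\ge1$,
$$\mathbb E\|P_{S^\perp}\mathbf D\|_*\le12H\sum_{j=1}^Hb_j\,\chi(S,b_j)+(2m+H)b_H.$$

*Proof.* After projecting onto $S^\perp$, we may assume $S=0$. Let $E_s^j$ be the sum of optimal subspace processes for $b_1,\dots,b_j$, and let $E_s^0=0$. Put $k_j=\dim E_m^j$ and $X=\sum_{j=1}^Hb_jk_j$. Then $\mathbb EX\le2\sum_jb_j\chi(S,b_j)$.

Let $P_s^j$ be the projector onto $(E_s^j)^\perp$, so that $\|P_s^jd_s\|\le2b_j$. Decompose
$$d_s=\sum_{j=0}^{H-1}(P_s^j-P_s^{j+1})d_s+P_s^Hd_s.$$
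The matrix formed by the $j$th terms has rank at most $k_{j+1}$. Its squared Frobenius norm is at most $Q_j:=\sum_s\|P_s^jd_s\|^2$. Hence

$$\|\mathbf D\|_*\le\sum_{j<H}\sqrt{k_{j+1}Q_j}+2mb_H\le X+\sum_{j<H}\frac{Q_j}{2b_j}+2mb_H.\tag{8}$$

Fix $j$, put $r_s=P_s^j\zeta_s$, and define $\epsilon_s$ by
$$\|P_s^jd_s\|^2=\|r_s\|^2-\|r_{s-1}\|^2-2\langle r_{s-1},d_s\rangle+\epsilon_s.$$
If $E^j$ does not grow at time $s$, then $\epsilon_s=0$.

Otherwise, let $l\in[1,j]$ be the smallest level that grows at time $s$. Level $l-1$ does not grow, so $\mathrm{dist}(\zeta_s,E_{s-1}^j)\le2b_l$. Thus
$$\epsilon_s\le4b_j^2+2\langle r_{s-1},\zeta_s\rangle\le8b_jb_l.$$
Level $l$ grows at most $k_l$ times, so $\sum_s\epsilon_s\le8b_jX$.

Considering the smallest level with $k_l\ge1$, if there is one, shows that $\|\zeta_m\|\le2X+b_H$. Therefore $\|r_m\|^2\le b_j(2X+b_H)$. The terms $\langle r_{s-1},d_s\rangle$ have mean zero, so
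$$\mathbb EQ_j\le b_j(10\,\mathbb EX+b_H).$$
Now (8) gives $\mathbb E\|\mathbf D\|_*\le6H\,\mathbb EX+(2m+H)b_H$. ∎

### F. Random sources

**Lemma 5.** Let $f$ be $G$-Lipschitz and convex, and put
$$\sigma=\frac{R}{5\cdot10^6\,T^{3/2}\log_2^2(2n)}.$$
If $V(f;8T,\sigma)>v\ge GR/\sqrt n$, then $f$ has a random source of strength $v$.

*Proof.* *1) One martingale for all subspaces.* Choose a base point $x$ at which the value in Definition 2 exceeds $v$. Let
$$\mathcal B=\{B:\ 0\preceq B\preceq I,\ \operatorname{tr}(I-B)\le4T\}.$$

Given $B\in\mathcal B$, let $S'$ be spanned by its eigenvectors with eigenvalues below $1/2$. Then $\dim S'\le8T$. Take an $(8T,\sigma)$-walk orthogonal to $S'$ that raises $f$ by more than $v$ in expectation.

Choose $y\in\partial f(x+\sum_su_s)$. Let $\mathbf D$ be the increment matrix of the martingale $\mathbb E[y\mid u_1,\dots,u_s]$. By the equality case of (6),
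$$v+\mathbb E\phi(y)<\mathbb E\sum_s\langle u_s,d_s\rangle\le\sigma\mathbb E\|P_{S'^\perp}\mathbf D\|_*\le2\sigma\mathbb E\|B\mathbf D\|_*.$$

For a fixed martingale, $2\sigma\mathbb E\|B\mathbf D\|_*-\mathbb E\phi(y)$ is convex and continuous in $B$. By compactness and the minimax theorem, a finite mixture of these martingales makes it at least $v$ on all of $\mathcal B$. Reveal the mixture component in an extra first step. Adding a column cannot decrease a nuclear norm.

Finally, contract the martingale toward a point of $\partial f(x)$ by the factor $v/(v+\mathbb E\phi(y))$. We obtain a martingale $z_0,\dots,z_m$, with $m=8T+1$, deterministic $z_0$, and $\|z_s\|\le G$, such that

$$\mathbb E\phi(z_m)\le v,\qquad\mathbb E\|P_{S^\perp}\mathbf D\|_*\ge\nu:=\frac v{2\sigma}\quad\text{whenever }\dim S\le4T.\tag{9}$$

*2) A scale at which tracking is costly.* Put $\zeta_s=z_s-z_0$ and $b_0=2G$. The choice of $\sigma$ gives $\nu\ge20000\,Ta\log_2^2(2n)$, while (9) gives $\nu\le18GT$. So $a\le G/1000$.

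Choose $H\ge1$ with $4a\le b_H<8a$. Since $a\ge G/\sqrt n$, we have $H\le\log_2(2n)$. Thus
$$\nu\ge20000\,TH^2a,\qquad(2m+H)b_H\le\nu/2.$$
By Lemma 4, each $S$ with $\dim S\le4T$ has a scale $b(S)\in[4a,G]$ satisfying

$$\chi(S,b(S))\ge\frac{\nu}{24H^2b(S)}.\tag{10}$$

*3) The source.* Start at $Z=z_0$ and run independent copies of $\zeta$ one after another. On a request $S$, repeat the following while $\mathrm{dist}(Z,S)\le a$.

- If the current copy is unfinished, draw its next increment. Add that increment, multiplied by the copy's coefficient, to $Z$.
- Otherwise, if the coefficients used so far sum to more than $1/2$, declare exhaustion permanently.
- Otherwise, start a new copy with coefficient $\alpha=2a/b(S)\in[2a/G,1/2]$.

Once $\mathrm{dist}(Z,S)>a$, answer with the direction and length of $P_{S^\perp}Z$. After the last request, finish the current copy and output $y=Z$.

The coefficients sum to at most one, and each is chosen before its copy is drawn. So $y$ is a convex combination of $z_0$ and copies of $z_m$. This gives $\|y\|\le G$ and $\mathbb E\phi(y)\le v$.

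*4) Exhaustion.* Consider a copy started under the request $S$. Let $E_s$ be the request under which the loop test succeeds while the copy is at $\zeta_s$. The test also succeeded when the copy started. Therefore
$$\mathrm{dist}(\zeta_s,E_s)\le2a/\alpha=b(S).$$
If the test never succeeds at $\zeta_s$, put $E_s=E_{s-1}+\mathrm{span}(\zeta_s)$. This can happen only for the last copy.

With all other randomness fixed, the process $E_s$ is adapted to this copy. By (10), its expected gain in dimension, given the history at its start, is at least $\alpha\nu/(48H^2a)$.

The gains of all copies sum to at most $4T+m\le13T$. Hence
$$\mathbb E\sum\alpha\le\frac{624\,TH^2a}{\nu}\le\frac1{32}.$$
Exhaustion requires $\sum\alpha>1/2$, so it has probability at most $1/16$. ∎

### G. Exact sources

**Lemma 6.** A convex quadratic with Hessian $A$ and $\lambda_{8T}(A)>0$ has an exact source of strength $v=\lambda_{8T}(A)R^2/(18816\,T^2)$.

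*Proof.* Take $x=0$ and $g=\nabla f(0)$. Answer a request $S$ with $s=a$ and a unit vector $e$ that lies in the span of the top $8T$ eigenvectors and is orthogonal to $S$ and $g$. The answers are orthonormal. Output $y=g+a\sum e$. Then $\langle e,y\rangle=a$ and
$$\phi(y)\le\frac{3Ta^2}{2\lambda_{8T}(A)}=v.\qquad∎$$

**Lemma 7.** Let $f$ be $G$-Lipschitz and convex, and let $0<\varepsilon\le GR$. Put $M=12T\lceil\log_2(2GR/\varepsilon)\rceil$, and let $k\ge896M\sqrt T$ be an integer. If $\omega(f,k)>v\ge\varepsilon$, then $f$ has an exact source of strength $v$.

*Proof.* Choose a base point $x$ witnessing $\omega(f,k)>v$. Take $g\in\partial f(x)$ and put $r=kv/R$.

Let $S'\ni g$ have dimension at most $k$. Some $u\perp S'$ with $\|u\|\le R/k$ satisfies $f(x+u)-f(x)>v$. By (6), any $y'\in\partial f(x+u)$ has $\mathrm{dist}(y',S')\ge k(v+\phi(y'))/R$. Contracting $y'$ toward $g$ by the factor $v/(v+\phi(y'))$ gives a point $y$ with $\mathrm{dist}(y,S')\ge r$ and $\phi(y)\le v$.

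Choose $y_1,\dots,y_M$ in this way, with $S'=\mathrm{span}(g,y_1,\dots,y_{j-1})$ at step $j$. Let $Y$ have columns $y_j-g$. Its singular values have product at least $r^M$, and each is at most $2G\sqrt M$. If fewer than $12T$ of them were at least $r/2$, then
$$2^M\le(4G\sqrt M/r)^{12T}\le(GR/\varepsilon)^{12T},$$
contradicting the choice of $M$. So $\|Yh\|\ge r\|h\|/2$ on a subspace $E\subset\mathbb R^M$ of dimension $12T$.

The source keeps $Z=g+Y\beta$, starting from $\beta^0=\mathbf 1/(2M)$. Call coordinate $j$ *frozen* if $|\beta_j-\beta_j^0|\ge1/(4M)$. On a request $S$, choose $h\in E$ of norm $1/(4M)$ such that:

- $h\perp\beta-\beta^0$;
- $h$ vanishes on the frozen coordinates;
- $Yh$ is orthogonal to $S$ and $Z$.

The first condition keeps $\|\beta-\beta^0\|^2\le3T/(4M)^2$, so at most $3T$ coordinates are frozen. There are thus at most $7T+2<12T$ linear constraints, and $h$ exists.

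Replace $\beta$ by $\beta+h$. Answer with $e=Yh/\|Yh\|$ and $s=\|Yh\|\ge r/(8M)\ge a$. Later increments of $Z$ are orthogonal to $e$, so the final value $y$ of $Z$ has $\langle e,y\rangle=s$. Since $\beta$ stays in $[0,1/M]^M$, convexity gives $\phi(y)\le v$. ∎

### H. Proof of Theorem 2

In each part, let $\omega_i$ be the $i$th modulus in the statement. We show that, for $C$ large enough, every worker that we keep has a source of strength at least $J\omega_i$.

(a) Keep the workers with $\omega_i\ge GR/\sqrt n$. Let $\sigma$ be as in Lemma 5 with $T=T_i$. Proposition 1 gives
$$\omega_i\le V\big(f_i;8T_i,R/(\sqrt\Lambda\,T_i^{3/2})\big)\le\frac{V(f_i;8T_i,\sigma)}{2J}.$$
So Lemma 5 applies with $v=J\omega_i$.

(b) Keep the workers with $\omega_i>0$. Proposition 2 gives $J\omega_i\le J\lambda_{8T_i}(A_i)R^2/(2\Lambda^2T_i^2)$, where $A_i$ is the Hessian. This is at most the strength in Lemma 6.

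(c) Keep the workers with $\omega_i\ge\varepsilon$. Let $k$ be the least power of two allowed in Lemma 7. Then $\Lambda\hat T_i/k$ is an integer of size at least $4J^2$. By Proposition 1, $\omega(f_i,k)\ge2J\omega_i$, so Lemma 7 applies with $v=J\omega_i$.

If no worker is kept, the claim is trivial. Otherwise, split the kept workers by budget. One of the at most $J$ classes has total strength at least $\sum_{\text{kept}}\omega_i$. Apply Lemma 3 to that class. The discarded workers contribute at most $GR/\sqrt n$, $0$, and $\varepsilon$ to the average in the three parts, respectively. ∎
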